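\documentclass[aps,pre,onecolumn,10pt,a4paper,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sol}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\pH}{p_{\mathrm H}}
\newcommand{\pL}{p_{\mathrm L}}
\newcommand{\qL}{q_{\mathrm L}}

\begin{document}
\title{Extreme Isolation and the Covering Radius\\of Logarithmic-Width $K$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In random $K$-SAT with $K=\lceil(1+\varepsilon)\log_2N\rceil$ and fixed normalized density $1/(1+\varepsilon)<\theta<1$, Zhao showed that almost every solution is isolated up to distance $(r-o(1))N$, where $r=H_2^{-1}(\theta)$. We determine how far this radius can be exceeded, throughout the same density range. Put $\kappa=r^2+(1-r)^2$, $\Delta=N\kappa^{K/2}$ and $\Lambda=\log_2((1-r)/r)$. With high probability, the most isolated solution is at distance $rN+(\sqrt{2\theta(1-\theta)}+o(1))\Delta/\Lambda+O(\ln N)$ from its nearest neighbor, and the covering radius of the solution set is $rN+(\sqrt{2\theta}+o(1))\Delta/\Lambda+O(\ln N)$. Independent points of the same density give $rN+O(\ln N)$ in both cases. The extra term grows as a power of $N$ exactly when $(1+\varepsilon)\log_2(1/\kappa)<2$, which includes the whole isolation regime if $\varepsilon\le1$. In that case we also find the exponential number of solutions with each excess distance. The lower bounds come from a tilted planted ensemble. The upper bounds combine the local lemma with a martingale that reorders dangerous clauses.
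\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
When the clause width exceeds $\log_2N$ by a constant factor, the solutions of random $K$-SAT resemble independent points of the cube. Zhao~\cite{Z26} found a geometric form of this resemblance. Above an explicit density, almost every solution is alone in a Hamming ball of linear radius, and that radius is the one predicted by independence. This describes a uniformly chosen solution. It leaves open how isolated an exceptional solution can be, and how large a ball can miss the solution set altogether.

We answer both questions to second order throughout the isolation regime. The leading constant in Zhao's radius cannot be increased for even one solution. In an explicit parameter range, however, exponentially many solutions exceed that radius by a power of $N$. We find the power and its coefficient.

\paragraph{Growing-width results.}
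Frieze and Wormald~\cite{FW05} located the satisfiability threshold when $K-\log_2N\to\infty$, and Coja-Oghlan and Frieze~\cite{CF08} determined its window. Fang et al.~\cite{FLL26} used a Poisson law for the critical solution count to build self-referential instances. Liu and Zhao~\cite{LZ26} showed that this law holds exactly when $N2^{-K}\to0$. K\i z\i lda\u g~\cite{K23} found the threshold for nearly equidistant tuples of solutions at sufficiently large logarithmic width. Such tuples may lie anywhere in the cube. The closest result to ours is Theorem~III.6 of~\cite{Z26}, which gives the nearest-neighbor distance of a typical solution to first order, on a high-density part of the isolation regime.

\paragraph{Distances in other ensembles.}
At fixed width, Daud\'e et al.~\cite{DMMZ08} bounded the distances attained by pairs of solutions, and Wang et al.~\cite{WYYZ26} studied connectivity and rigidity of typical solutions. M\'ezard, Palassini, and Rivoire~\cite{MPR05} used the cavity method to count clusters at a given distance from a fixed reference. Typical solutions of the symmetric binary perceptron are also isolated~\cite{PX21,ALS21}, while rare ones lie in wide clusters~\cite{ALS22}. We study the opposite extreme, with the reference chosen after seeing the formula so that solutions are as far away as possible.

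\paragraph{Extremal structure.}
Fix $\varepsilon>0$, take $K=\lceil(1+\varepsilon)\log_2N\rceil$, and let the clause count be a fixed fraction $\theta\in(1/(1+\varepsilon),1)$ of the first-moment threshold. With $H_2$ the binary entropy in bits, define $r\in(0,1/2)$ by $H_2(r)=\theta$, and set
\begin{equation}\label{eq:scales}
 \kappa=r^2+(1-r)^2,\qquad \Lambda=\log_2\frac{1-r}{r},\qquad
 \chi=(1+\varepsilon)\log_2\frac1\kappa,\qquad
 \Delta=N\kappa^{K/2}=\Theta(N^{1-\chi/2}).
\end{equation}
We prove two statements, each holding with high probability.
\begin{enumerate}
\item \emph{Sharp extreme distances} (Theorem~\ref{thm:main}). The largest nearest-neighbor distance of a solution and the covering radius of the solution set are, respectively,
\[
 rN+\bigl(\sqrt{2\theta(1-\theta)}+o(1)\bigr)\frac\Delta\Lambda+O(\ln N),
 \qquad
 rN+\bigl(\sqrt{2\theta}+o(1)\bigr)\frac\Delta\Lambda+O(\ln N).
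\]
\item \emph{A parabolic entropy of excess isolation} (Theorem~\ref{thm:spectrum}). Suppose $\chi<2$ and fix $t>0$. The number of solutions isolated beyond radius $rN+t\Delta/\Lambda$ is $2^{N(1-\theta-t^2/(2\theta))+o(N)}$ if $t^2<2\theta(1-\theta)$. It is zero if $t^2>2\theta(1-\theta)$.
\end{enumerate}
The typical distance law of~\cite{Z26} assumes $\chi\ge1$. Our upper bound removes that assumption and shows that the extremes have their own transition, at $\chi=2$.

\paragraph{Physical interpretation.}
The following heuristic explains the constants. Average the number of violated clauses over the shell of radius $rN$ around an assignment. This smoothed energy has variance about $\theta N\kappa^K\ln2$. If it behaved like a random energy model~\cite{D81}, its largest excess would be $\sqrt{2\theta}\,\Delta\ln2$ among $2^N$ assignments, and $\sqrt{2\theta(1-\theta)}\,\Delta\ln2$ among $2^{(1-\theta)N}$ solutions. Each additional unit of radius supplies entropy $\Lambda\ln2$ to offset the excess. The main work is to prove that no other mechanism empties a larger ball, at any of the $2^N$ centers.

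Section~\ref{sec:model} fixes notation. Section~\ref{sec:lower} constructs exceptionally isolated solutions, and Section~\ref{sec:upper} proves the matching bounds. Section~\ref{sec:discussion} compares the results with typical solutions and independent points. Section~\ref{sec:conclusion} lists what remains open.

\section{Random ensemble, observables, and clause weights}\label{sec:model}
\subsection{Solutions and extreme distances}
Throughout, $\varepsilon>0$ and $1/(1+\varepsilon)<\theta<1$ are fixed, $N$ is sufficiently large, and
\[
 K=\lceil(1+\varepsilon)\log_2N\rceil,\qquad p=2^{-K},\qquad
 M=\left\lfloor\frac{\theta N\ln2}{-\ln(1-p)}\right\rfloor .
\]
Thus $Np\le N^{-\varepsilon}$, $Mp=\theta N\ln2+o(1)$, and $M=N^{O(1)}$. The formula $F$ has independent clauses $C_1,\dots,C_M$. Each has a uniform set of $K$ variables and fair independent signs. Its solution set is $\Sol(F)\subseteq\{0,1\}^N$.

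For an assignment $z$ and a solution $s$, put
\[
 d_F(z)=\min_{w\in\Sol(F)}d_H(z,w),\qquad
 R_F(s)=\min_{w\in\Sol(F)\setminus\{s\}}d_H(s,w),
\]
with $\min\varnothing=\infty$. The covering radius is $\max_zd_F(z)$. We treat both distances together through an index $\iota\in\{0,1\}$:
\begin{equation}\label{eq:counts}
 Z_0(h)=|\{z:d_F(z)>h\}|,\qquad
 Z_1(h)=|\{s\in\Sol(F):R_F(s)>h\}|,\qquad
 I_\iota(t)=\iota\theta+\frac{t^2}{2\theta}.
\end{equation}
We repeatedly use the strict inequalities
\begin{equation}\label{eq:order}
 \tfrac12<2^{-\theta}=r^r(1-r)^{1-r}<\kappa,\qquad 1-r<\sqrt\kappa .
\end{equation}
The bound $2^{-\theta}<\kappa$ is the weighted arithmetic--geometric mean inequality.

An integer sequence $h=rN+O(\Delta+\ln N)$ is called \emph{admissible}. Since $H_2$ is concave and $H_2'(r)=\Lambda$, admissible radii satisfy
\begin{equation}\label{eq:volume}
 \sum_{d\le h}\binom Nd\le2^{\theta N+\Lambda(h-rN)},\qquad
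 \binom Nh\ge\frac{2^{\theta N+(\Lambda+o(1))(h-rN)}}{N+1}.
\end{equation}

\subsection{Shell weights and short distances}
Fix a root $z\in\{0,1\}^N$ and an admissible $h$. The \emph{shell} is the set of assignments at distance $h$ from $z$. The \emph{type} of a clause is its number of true literals under $z$. For a random clause, the type is $\operatorname{Bin}(K,1/2)$ and is independent of the variable set.

The \emph{weight} $\pi(C)$ is the fraction of the shell that falsifies $C$. For width $k\le K$ and type $j$, in falling-factorial notation,
\begin{equation}\label{eq:weight}
 \pi(C)=\frac{(h)_j(N-h)_{k-j}}{(N)_k}=(1+o(1))\,r^j(1-r)^{k-j}.
\end{equation}
The error is uniform because $K|h/N-r|+K^2/N\to0$. Write $\pi_j=r^j(1-r)^{K-j}$, so that $\sum_j\binom Kj\pi_j^2=\kappa^K$. A random clause of width $K$ therefore has
\begin{equation}\label{eq:moments}
 \E\pi(C)=p,\qquad \E\pi(C)^2=(1+o(1))p\kappa^K,\qquad \pi(C)\le2(1-r)^K.
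\end{equation}

The next estimate is taken from the proof of Theorem~III.3 in~\cite{Z26}.
\begin{lemma}[Short distances]\label{lem:short}
For fixed $\theta'>1/(1+\varepsilon)$ and all sufficiently small fixed $\delta_0>0$,
\[
 \sum_{1\le d\le\delta_0N}\binom Nd\,2^{-\theta'N(1-e^{-Kd/N})}=o(1).
\]
\end{lemma}
\begin{proof}
Take $y>0$ with $\theta'(1+\varepsilon)(1-y/2)>1$. For $d\le yN/K$, the summand is at most $(N2^{-\theta'K(1-y/2)})^d=N^{-\Omega(d)}$. The other terms sum to at most $2^{N[H_2(\delta_0)-\theta'(1-e^{-y})]}$.
\end{proof}

\section{Exceptionally isolated solutions}\label{sec:lower}
\subsection{A tilted planted ensemble}
We favor clauses of large weight around a root $z$. For a clause $C$ on the variable set $J$, let $y_i=1$ if its literal on $i$ is false under $z$, and $y_i=-1$ otherwise. Put $y_T=\prod_{i\in T}y_i$ and $\varrho=1-2r$. A clause of type $j$ has $\pi_j=p\sum_{T\subseteq J}\varrho^{|T|}y_T$. Define
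\[
 g_z(C)=p\sum_{T\subseteq J,\ |T|\ge2}\varrho^{|T|}y_T=\pi_j+O(Kp),
 \qquad
 f_z(C)=\one\{z\text{ falsifies }C\}=p\sum_{T\subseteq J}y_T .
\]
Removing the linear terms from $g_z$ follows the balancing idea of Achlioptas and Peres~\cite{AP04}. Since $1+\varrho^2=2\kappa>1$, we have $\E g_z=0$ and $\E g_z^2=(1+o(1))p\kappa^K$.

Fix $u>0$ and $\iota\in\{0,1\}$, and put $\lambda=(u/\theta)\kappa^{-K/2}$. By~\eqref{eq:order}, $\|\lambda g_z\|_\infty=o(1)$. As $g_z$ is constant on $\{f_z=1\}$, we can write
\[
 \phi_z:=(1+\lambda g_z)(1-\iota f_z)=1+\lambda g_z-\alpha f_z,
 \qquad \alpha=\iota(1+o(1)).
\]
Set $\Phi=\E\phi_z=1-\alpha p$ and $L_z=\prod_{i\le M}(\phi_z(C_i)/\Phi)$. Let $\mathsf P_z$ be the formula law with density $L_z$. Its clauses are independent. If $\iota=1$, then $L_z>0$ implies $z\in\Sol(F)$.

\begin{lemma}[The planted root]\label{lem:planted}
Fix $0<t<u$ and let $h=\lfloor rN+t\Delta/\Lambda-\ln N\rfloor$. Under $\mathsf P_z$, $N^{-1}\log_2L_z\to I_\iota(u)$ in probability. Moreover, with probability $1-o(1)$ under $\mathsf P_z$, we have $d_F(z)>h$ if $\iota=0$, and $R_F(z)>h$ if $\iota=1$.
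\end{lemma}
\begin{proof}
On the support of the planted clause law, $\ln(\phi_z/\Phi)=\ln(1+\lambda g_z)-\ln\Phi$. Its planted mean is
\[
 \Phi^{-1}\E[(1+\lambda g_z)\ln(1+\lambda g_z)]+o(p)-\ln\Phi
 =p\left(\frac{u^2}{2\theta^2}+\iota+o(1)\right),
\]
and its variance is $O(\lambda^2\E g_z^2)=O(p)$. Chebyshev's inequality gives the first assertion.

Let $w$ be at distance $d\le h$ from $z$. A uniform clause falsified by $w$ has a hypergeometric type $j$, which increases stochastically with $d$. Since $\pi_j$ decreases in $j$, its mean is at least its mean at $d=h$. The latter is $(1+o(1))\kappa^K$ by~\eqref{eq:weight}. Also $Kp=o(\kappa^K)$. Hence $w$ falsifies a planted clause with probability at least
\begin{equation}\label{eq:planted-kill}
 p\left[1+(1-o(1))\lambda\kappa^K-\alpha(1-d/N)^K\right].
\end{equation}
Suppose $\iota=0$. As $Mp\lambda\kappa^K=(u+o(1))\Delta\ln2$, equation~\eqref{eq:volume} bounds the expected number of solutions within distance $h$ by
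\begin{equation}\label{eq:empty}
 2^{(t-u+o(1))\Delta-\Lambda\ln N+o(1)}=o(1).
\end{equation}

Suppose $\iota=1$, and fix $0<r_0<r$ with $1-r_0<\sqrt\kappa$. For $r_0N<d\le h$, the last term of~\eqref{eq:planted-kill} is $o(\lambda\kappa^K)$, so~\eqref{eq:empty} bounds this range too. For smaller $d$, use $\phi_z\ge(1-o(1))(1-f_z)$. It gives falsification probability at least $(1-o(1))p(1-e^{-Kd/N})$. Lemma~\ref{lem:short} handles $1\le d\le\delta_0N$. The range $\delta_0N<d\le r_0N$ contributes at most $2^{N(H_2(r_0)-\theta+o(1))}=o(1)$. Markov's inequality completes the proof.
\end{proof}

\subsection{Transfer to the original ensemble}
\begin{lemma}[Correlation of two roots]\label{lem:corr}
Let $Q=1-2d_H(z,z')/N$. For each fixed $0<\gamma<1$ there is $c>0$ such that, uniformly for $|Q|\le1-\gamma$,
\[
 \E[L_zL_{z'}]\le\exp\{N^{1-c}Q^2+o(1)\}.
\]
\end{lemma}
\begin{proof}
Let $\sigma_i=1$ if $z_i=z_i'$, and $\sigma_i=-1$ otherwise. Let $e_k$ be the average of $\prod_{i\in T}\sigma_i$ over $k$-subsets $T$ of $[N]$. Multiplication by $\sum_i\sigma_i$ gives
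\[
 (N-k)e_{k+1}=NQe_k-ke_{k-1},\qquad e_0=1,\quad e_1=Q.
\]
The number $x=|Q|+2\sqrt{K/N}$ satisfies $(1+2K/N)|Q|x+2K/N\le x^2$. Induction then yields $|e_k|\le x^k$ for $k\le K$.

Average first over the signs and then over the variable set. Using $\sum_{k\ge2}\binom Kkv^k\le K^2v^2(1+v)^K$ for $v\ge0$, we obtain
\begin{align*}
 \operatorname{Cov}(\phi_z,\phi_{z'})
 &=p^2\sum_{k=1}^K\binom Kk\bigl(\lambda\varrho^k\one\{k\ge2\}-\alpha\bigr)^2e_k\\
 &\le\alpha^2p^2Kx+2pK^2x^2\left[\frac{u^2}{\theta^2}
 \left(\frac{1+\varrho^2x}{1+\varrho^2}\right)^K
 +\alpha^2\left(\frac{1+x}2\right)^K\right].
\end{align*}
The bracket is $N^{-\Omega(1)}$ because $x\le1-\gamma/2$. Furthermore, $Mp^2K=o(1)$ and $x^2\le2Q^2+8K/N$. Substitute these bounds into $\E[L_zL_{z'}]=(1+\operatorname{Cov}(\phi_z,\phi_{z'})/\Phi^2)^M$.
\end{proof}

\begin{theorem}[Many exceptional roots]\label{thm:lower}
Fix $\iota\in\{0,1\}$ and $t>0$ with $I_\iota(t)<1$, and let $h=\lfloor rN+t\Delta/\Lambda-\ln N\rfloor$. For every fixed $\xi>0$, with high probability
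\[
 Z_\iota(h)\ge2^{N(1-I_\iota(t)-\xi)}.
\]
\end{theorem}
\begin{proof}
Choose $u>t$ and $I_*$ with $I_\iota(u)<I_*<\min\{1,I_\iota(t)+\xi\}$. Let $\mathcal G_z$ be the event that $L_z\le2^{NI_*}$ and that $z$ is counted by $Z_\iota(h)$. Put
\[
 W=2^{-N}\sum_zL_z\one_{\mathcal G_z}.
\]
Lemma~\ref{lem:planted} gives $\E W\to1$.

Choose $\gamma>0$ with $H_2(\gamma/2)+I_*<1$. For pairs with $|Q|>1-\gamma$, use $\E[L_z\one_{\mathcal G_z}L_{z'}]\le2^{NI_*}$. Their contribution to $\E W^2$ is at most $2\cdot2^{N(H_2(\gamma/2)+I_*-1)}=o(1)$. For a uniform pair of roots, $Q$ is the average of $N$ independent signs, so $\E e^{aNQ^2}\le(1-2a)^{-1/2}$ for $0\le a<1/2$. By Lemma~\ref{lem:corr}, the remaining pairs contribute at most $1+o(1)$. Thus $W\to1$ in probability. Finally, $Z_\iota(h)\ge2^{N(1-I_*)}W$.
\end{proof}

\section{A solution near every assignment}\label{sec:upper}
The converse needs failure probabilities small enough for a union bound over all roots. We split the clauses by weight. Heavy clauses carry almost all of the second moment in~\eqref{eq:moments}, and light clauses carry almost all of the mean.

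By~\eqref{eq:order} and $\theta>1/(1+\varepsilon)$, we may fix $\beta$ with $2^{-\theta}<\beta<\min\{\kappa,2^{-1/(1+\varepsilon)}\}$. Then $\tau=\beta^K$ satisfies
\begin{equation}\label{eq:tau}
 N\tau=o(1),\qquad N\sqrt p\le N\sqrt\tau=o(\Delta).
\end{equation}
Fix $0<\eta<r$ so small that
\begin{equation}\label{eq:light}
 \pi_j\le\tau(1+\eta)^{-2K}\qquad\text{whenever }j\ge(r-\eta)K.
\end{equation}
Relative to a root, a clause of width $K$ is \emph{light} if its type is at least $(r-\eta)K$, and \emph{heavy} otherwise. A random clause is light with probability $\qL=1-o(1)$.

Fix an admissible $h$. Let $\pH$ be the probability that a random clause is heavy and is falsified by a given shell point. Let $\pL$ be the probability that this point falsifies a clause conditioned to be light. By symmetry, neither depends on the point. Hoeffding's inequality for sampling without replacement gives
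\[
 \pH\le pe^{-\Omega(K)},\qquad \pL=(p-\pH)/\qL=(1+o(1))p.
\]
A nonempty subset of the shell is \emph{flat} if every possible light clause is falsified by at most a fraction $\tau$ of its points.

\subsection{Heavy clauses and the second-order term}
In a list of clauses, the \emph{load} of a variable is the total weight of the clauses containing it.

\begin{lemma}[Local lemma on a shell]\label{lem:lll}
Suppose that a list of nonempty clauses of width at most $K$ has all loads at most $K^{-2}$. Then some shell points satisfy the list. Among these points, the fraction falsifying any given clause $C$ of width at most $K$ is at most $(1+K^{-1/2})\pi(C)$.
\end{lemma}
Appendix~\ref{app:lll} gives the proof. An adversarial root can overload some variables. We treat these separately, as is done with high-degree variables in~\cite{GGGY21}.

\begin{proposition}[Surviving the heavy clauses]\label{prop:heavy}
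Fix $u>0$. There are an event $\mathcal G$ of probability $1-o(1)$ and events $\mathcal X_z$ with
\[
 \Pp(\mathcal X_z)\le2^{-NI_0(u)+o(N)},\qquad
 \Pp(\mathcal X_z,\ z\in\Sol(F))\le2^{-NI_1(u)+o(N)},
\]
such that the following holds for every $z$ on $\mathcal G\setminus\mathcal X_z$. The shell around $z$ has a flat subset $\mathcal B$ whose points satisfy all heavy clauses of $F$, and
\begin{equation}\label{eq:heavy}
 \ln|\mathcal B|\ge\ln\binom Nh-M\pH-(u+o(1))\Delta\ln2 .
\end{equation}
\end{proposition}
\begin{proof}
Fix $0<c<1$ with $K^2M\pH/N\le N^{-3c}$ and $K(1-r)^K\le N^{-4c}\kappa^{K/2}$. Fix $0<\zeta<1$ with $2r^{-\zeta K}\le N^c$, and put $\ell_0=\lceil\sqrt K\rceil$. For $U\subseteq[N]$, let $m_z(U)$ be the total weight of the heavy clauses of $F$ that meet $U$. Let $\mathcal G$ be the event that both of the following hold.
\begin{enumerate}
\item[(G1)] For all $z$ and $U$, $Km_z(U)\le2|U|N^{-3c}+4\Delta N^{-4c}$.
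\item[(G2)] If $1\le|U|\le N^{1-c}$, then fewer than $|U|/\ell_0$ clauses have more than $\zeta K$ variables in $U$.
\end{enumerate}
A sum of independent variables in $[0,b]$ exceeds twice its mean plus $2Nb$ with probability at most $e^{-2N}$. Here $b=2(1-r)^K$ and $\E m_z(U)\le M\pH K|U|/N$. A union bound over the $4^N$ pairs $(z,U)$ proves (G1) with high probability. For (G2), a clause has more than $\zeta K$ variables in $U$ with probability at most $2^KN^{-c\zeta K}\le M^{-1}N^{-2\ell_0}$. The failure probability is thus at most $\sum_{v\ge1}N^vN^{-2\ell_0\lceil v/\ell_0\rceil}=o(1)$.

\emph{Reducing the loads.} Assume $\mathcal G$ and fix $z$. Let $V$ contain the variables whose load from heavy clauses exceeds $N^{-2c}$. Since $|V|N^{-2c}\le Km_z(V)$, property (G1) gives
\[
 |V|\le5\Delta N^{-2c}\le N^{1-c},\qquad m_z(V)\le\Delta N^{-4c}.
\]
Call a heavy clause \emph{crowded} if it has more than $\zeta K$ variables in $V$. By (G2), any $k\ge1$ crowded clauses together contain more than $k\ell_0$ variables of $V$. Hall's theorem therefore assigns to each crowded clause $\ell_0$ of its variables in $V$, with disjoint sets for different clauses. Shorten each crowded clause to its literals on the assigned set. Its new weight is at most $2(1-r)^{\ell_0}\le K^{-2}$.

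From every other heavy clause, delete the literals on $V$. By~\eqref{eq:weight}, this multiplies its weight by at most $N^c$. The resulting list $\mathcal F$ implies all heavy clauses of $F$. Its loads are at most $K^{-2}$ on $V$ and at most $N^{-c}$ elsewhere, so Lemma~\ref{lem:lll} applies to all its sublists. The clauses that were shortened have total new weight at most
\begin{equation}\label{eq:shortened}
 |V|+N^cm_z(V)=o(\Delta).
\end{equation}
Let $\mathcal B$ be the set of shell points satisfying $\mathcal F$. It is flat by Lemma~\ref{lem:lll} and~\eqref{eq:light}.

\emph{The exceptional events.} Now work under the unconditioned law, with $z$ and $U$ fixed. Start from the whole shell and reveal $C_1,\dots,C_M$ in order. Impose $C_i$ only if it is heavy and avoids $U$. Let $x_i$ be the fraction of the current set removed at step $i$, with $x_i=0$ if that set is empty. Put $Y_i=\min\{x_i,(1+K^{-1/2})\pi(C_i)\}$.

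Conditional on the past, $Y_i$ has mean at most $\pH$ and second moment at most $(1+o(1))p\kappa^K$. For $\lambda=(u/\theta)\kappa^{-K/2}$, equations~\eqref{eq:order} and~\eqref{eq:moments} give $\lambda Y_i=o(1)$ uniformly. Hence
\[
 \E\bigl[(1-\iota f_z(C_i))e^{\lambda Y_i}\bigm|C_1,\dots,C_{i-1}\bigr]
 \le\exp\left\{\lambda\pH+p\left(\frac{u^2}{2\theta^2}-\iota+o(1)\right)\right\}.
\]
Let $\mathcal X_z$ be the event that $\sum_iY_i>M\pH+u\Delta\ln2$ for some $U$ with $|U|\le N^{1-c}$. There are $2^{o(N)}$ such sets, and $\lambda u\Delta=Nu^2/\theta$. Markov's inequality, with $\iota=0$ and $\iota=1$, gives the two probability bounds.

\emph{Counting.} On $\mathcal G\setminus\mathcal X_z$, take $U=V$. The imposed clauses form a sublist of $\mathcal F$, so Lemma~\ref{lem:lll} gives $x_i=Y_i$. Since $\sum_iY_i^2=O(N(1-r)^K)=o(\Delta)$,
\[
 -\sum_i\ln(1-x_i)\le M\pH+(u+o(1))\Delta\ln2.
\]
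Then impose the shortened clauses one at a time. Each removes a fraction at most twice its weight. By~\eqref{eq:shortened}, the further loss in the logarithm is $o(\Delta)$.
\end{proof}

\subsection{Regularity of the remaining points}
Identify each shell point with the $h$-set of coordinates where it differs from the root. Fix an integer $n\ge2$ and then a constant $B$ such that
\[
 4(1+\eta)^{-(2n-1)K}\le M^{-3},\qquad 4nN^{-B}\tau^{-n}\le M^{-3}.
\]
Put $\delta=\eta r^n/n$. For $W\subseteq[N]$, let $\mathcal E_W$ contain the shell points $w$ with $\bigl||w\cap W|-r|W|\bigr|>\delta N$. Hoeffding's inequality gives $|\mathcal E_W|\le e^{-\delta^2N}\binom Nh$. A nonempty subset $\mathcal Y$ of the shell is \emph{regular} if $|\mathcal Y\cap\mathcal E_W|\le N^{-B}|\mathcal Y|$ for every $W$.

\begin{lemma}[Light clauses on a regular set]\label{lem:regular}
Let $C$ be a random light clause.
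\begin{enumerate}
\item[(a)] If $\mathcal Y$ is regular, the probability that more than $\tau|\mathcal Y|$ of its points falsify $C$ is at most $M^{-3}$.
\item[(b)] If $w,w'$ are shell points with $w'\notin\mathcal E_w$, the probability that both falsify $C$ is at most $\tau\pL$.
\end{enumerate}
\end{lemma}
\begin{proof}
Sample $w^1,\dots,w^n$ independently and uniformly from $\mathcal Y$. Apply regularity to the successive intersections of the samples, and to those of their complements. With probability at least $1-2nN^{-B}$,
\[
 \Bigl|\bigcap_iw^i\Bigr|\le(r^n+n\delta)N\le(1+\eta)r^nN,\qquad
 \Bigl|\bigcap_i([N]\setminus w^i)\Bigr|\le(1+\eta)(1-r)^nN.
\]
All samples falsify a clause of type $j$ exactly when its $j$ true literals under the root lie in the first intersection and its other literals lie in the second. Given the displayed bounds, this has probability at most $2(1+\eta)^K\pi_j^n$. By~\eqref{eq:light}, the falsifying fraction of $\mathcal Y$ has $n$th moment at most $2\tau^n(1+\eta)^{-(2n-1)K}+2nN^{-B}$. Markov's inequality proves (a).

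In (b), the two intersections have sizes at most $(r^2+2\delta)N$ and $((1-r)^2+2\delta)N$, and $2\delta\le\eta r^2$. Given a light type $j$, the probability is at most $2(1+\eta)^K\pi_j^2\le\tau\pi(C)$. Average over $j$.
\end{proof}

For the next two statements, let $m\le M$ satisfy $|m-M\qL|\le\sqrt{MN}$. Then
\begin{equation}\label{eq:m}
 m\pL=M(p-\pH)+O(N\sqrt p)=\theta N\ln2+o(N)\le N.
\end{equation}
Let $\mathcal B$ be a fixed subset of the shell with $|\mathcal B|\ge e^{m\pL}$. In particular, $|\mathcal B|\ge e^{-o(N)}\binom Nh$. Draw $m$ independent light clauses, and let $S_k$ contain the points of $\mathcal B$ satisfying the first $k$. Fix $\theta_1\in(1/(1+\varepsilon),\theta)$, and set
\[
 \mu_k=|\mathcal B|e^{-k\pL},\qquad k_1=\lfloor m\theta_1/\theta\rfloor,\qquad
 \Gamma=N\sqrt\tau+\ln N.
\]
Note that $\mu_{k_1}\ge e^{\Omega(N)}$ and $\Gamma=o(N)$.

Two points are \emph{close} if their distance is less than $N/\sqrt K$, including distance zero. The \emph{multiplicity} of a set is the largest number of its points close to one of its points. It is always at most the ball volume $v_N=\sum_{d<N/\sqrt K}\binom Nd=e^{o(N)}$.

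\begin{lemma}[Upper bounds on survivors]\label{lem:survivors}
With probability at least $1-e^{-2N}$, both statements hold.
\begin{enumerate}
\item[(a)] For all $k\le m$, $W\subseteq[N]$ and $b\ge1$, every subset of $S_k\cap\mathcal E_W$ of multiplicity at most $b$ has at most $Nb+e^{-\delta^2N/2}\mu_k$ points.
\item[(b)] The set $S_{k_1}$ has at most $e^{6\Gamma}\mu_{k_1}$ ordered close pairs.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a fixed family of \emph{objects}, each a point or an ordered pair of points. A clause \emph{hits} an object if one of its points falsifies the clause. Let $a(o)$ be the probability that a light clause hits $o$, and put $\Sigma=\sum_oe^{-ka(o)}$. Suppose that any two objects declared \emph{compatible} are both hit with probability at most $q\pL$.

By Bonferroni's inequality and $k\pL\le N$, the expected number of pairwise compatible $\ell$-tuples surviving $k$ clauses is at most $\Sigma^\ell e^{Nq\ell^2/2}$. Now let $\mathcal Y$ be a set of surviving objects, each incompatible with at most $b$ members of $\mathcal Y$. If $|\mathcal Y|\ge\ell b$, greedy selection produces at least $(|\mathcal Y|-\ell b)^\ell$ such tuples. Markov's inequality shows that, except with probability $e^{-3N}$, all such $\mathcal Y$ and $b$ satisfy
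\begin{equation}\label{eq:tuples}
 |\mathcal Y|\le\ell b+\Sigma\exp\{Nq\ell/2+3N/\ell\}.
\end{equation}

For (a), the objects are the points of $\mathcal B\cap\mathcal E_W$, and two are compatible if they are not close. We may take $q=2e^{-\sqrt K}$, and $\Sigma\le e^{-\delta^2N+o(N)}\mu_k$. Apply~\eqref{eq:tuples} with $\ell=\lceil10/\delta^2\rceil$.

For (b), take $k=k_1$ and let the objects be the ordered close pairs of $\mathcal B$. Consider a pair $(w,w')$ at distance $d\ge1$. A uniform $K$-set $J$ meets $w\triangle w'$ with probability at least $\max\{d/N,1-e^{-Kd/N}\}$. Summing over the coordinate that it meets, the probability that it does so and also has $|J\cap w'|<(r-\eta)K$ is at most $(dK/N)e^{-\Omega(K)}=o(d/N)$. Counting light clauses falsified by $w'$ but not by $w$ therefore gives
\[
 a(w,w')\ge\pL+(1-o(1))p(1-e^{-Kd/N}).
\]
As $\theta_1>1/(1+\varepsilon)$, Lemma~\ref{lem:short} yields $\Sigma\le2\mu_{k_1}$.

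Declare two pairs compatible if $w'\notin\mathcal E_w$ for each $w$ in the first and each $w'$ in the second. This relation is symmetric, and Lemma~\ref{lem:regular}(b) allows $q=4\tau$. By (a), each surviving pair is incompatible with at most
\[
 b=4v_N\bigl(Nv_N+e^{-\delta^2N/2}\mu_{k_1}\bigr)=e^{-\Omega(N)}\mu_{k_1}
\]
surviving pairs. With $\ell=\lceil\tau^{-1/2}\rceil$, equation~\eqref{eq:tuples} bounds their total number by $\mu_{k_1}(1+2e^{6N\sqrt\tau})\le e^{6\Gamma}\mu_{k_1}$.

We used~\eqref{eq:tuples} at most $2^N(M+1)+1$ times, which gives the stated probability.
\end{proof}

\subsection{Reordering the light clauses}
Regularity alone does not finish the proof. A regular set may be concentrated on the falsifying pattern of one clause, and the probability of drawing that clause is far above $2^{-N}$. We prevent this by looking ahead. A clause is imposed early as soon as its falsifying fraction exceeds $\tau$. Few clauses move, so we can afford a union bound over the resulting orders.

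\begin{proposition}[Surviving the light clauses]\label{prop:light}
There is a constant $A=A(\varepsilon,\theta)$ with the following property. If $\mathcal B$ is flat and $\ln|\mathcal B|\ge m\pL+A\Gamma$, then $\Pp(S_m=\varnothing)\le3e^{-2N}$.
\end{proposition}
\begin{proof}
Put $b=e^{16\Gamma}/\tau$, and choose $A$ so that $e^{(A-10)\Gamma}\ge2N^{B+1}b$. Let $\mathcal D$ contain the points of $S_{k_1}$ that are close to more than $b$ points of $S_{k_1}$. This set depends only on the first $k_1$ clauses.

Start with $\mathcal Y=\mathcal B$. At each step, impose one clause by removing its falsifying points from $\mathcal Y$. If some unimposed clause is falsified by more than $\tau|\mathcal Y|$ points, choose the first such clause and call the step a \emph{promotion}. Otherwise choose the first unimposed clause and call the step \emph{ordinary}. Immediately after the step that completes clauses $1,\dots,k_1$, also remove $\mathcal D$. Let $x_i$ be the fraction removed by the clause at step $i$, with $x_i=0$ if $\mathcal Y$ is empty.

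\emph{Fixed schedules.} Put $L=\lceil2N/\ln M\rceil$. A \emph{schedule} lists at most $L$ pairs consisting of a step and a clause index. It imposes the listed clauses at the listed steps and the first unimposed clause at all other steps. It removes $\mathcal D$ by the rule above. We consider only lists that define an ordering of the $m$ clauses. There are at most $(M^2+1)^L\le e^{5N}$ schedules. Under each fixed schedule, the next clause is independent of the past.

For a fixed schedule, let $Y_i=\min\{x_i,2\tau\}$. Its conditional mean is at most $\pL$, and its conditional second moment is at most $2\tau\pL$. Thus the conditional mean of $e^{Y_i/\sqrt\tau}$ is at most $\exp\{\pL/\sqrt\tau+2\pL\}$. The maximal inequality for nonnegative supermartingales gives
\begin{equation}\label{eq:martingale}
 \sum_{j\le i}Y_j\le i\pL+9N\sqrt\tau\qquad\text{for all }i\le m,
\end{equation}
except with probability $e^{-7N}$. Hence~\eqref{eq:martingale} holds for all schedules, except with probability $e^{-2N}$.

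Call a schedule with exactly $L$ pairs \emph{realized} if, at each listed step $i$, the current set is regular and $x_i>\tau$. By Lemma~\ref{lem:regular}(a), some schedule is realized with probability at most $M^{2L}M^{-3L}\le e^{-2N}$.

From now on, assume~\eqref{eq:martingale} for all schedules, assume that none is realized, and assume the conclusions of Lemma~\ref{lem:survivors}. In particular, $|\mathcal D|\le\tau e^{-10\Gamma}\mu_{k_1}$.

\emph{The adaptive process.} After step $i$, let $k(i)$ be the length of the longest fully imposed initial segment of clauses. We prove the following by induction on $i$.
\begin{enumerate}
\item[(i)] Fewer than $L$ promotions have occurred.
\item[(ii)] $|\mathcal Y|\ge e^{-10\Gamma}\mu_{k(i)}$.
\item[(iii)] $\mathcal Y$ is regular.
\item[(iv)] Every unimposed clause is falsified by at most $2\tau|\mathcal Y|$ points of $\mathcal Y$.
\end{enumerate}
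For $i=0$, these follow from flatness and $|\mathcal B|\ge e^{-o(N)}\binom Nh$. Suppose they hold at all times before step $i$. The first $i$ steps agree with the schedule that lists their promotions. If it had $L$ pairs, it would be realized. This proves (i).

By (iv) at earlier times, $x_j=Y_j$ for $j\le i$. Equations~\eqref{eq:martingale} and~\eqref{eq:tau} give
\[
 \prod_{j\le i}(1-x_j)\ge\exp\{-(1+2\tau)(i\pL+9N\sqrt\tau)\}
 =\exp\{-i\pL-9N\sqrt\tau-o(1)\}.
\]
Every imposed clause outside the initial segment was promoted, so $i-L\le k(i)\le i$. Also $L\pL=o(1)$. If $\mathcal D$ is removed at step $i$, then $i\le k_1+L$. Just before that removal we therefore have $|\mathcal Y|\ge e^{-10\Gamma}\mu_{k_1}$, and the removal takes a fraction at most $\tau$. It happens only once, so the displayed bound proves (ii).

For (iii), apply Lemma~\ref{lem:survivors}(a) to $\mathcal Y\cap\mathcal E_W\subseteq S_{k(i)}\cap\mathcal E_W$. By (ii), the term $e^{-\delta^2N/2}\mu_{k(i)}$ is $e^{-\Omega(N)}|\mathcal Y|$. If $k(i)<k_1$, the multiplicity is at most $v_N=e^{o(N)}$, while $|\mathcal Y|\ge e^{\Omega(N)}$. If $k(i)\ge k_1$, the multiplicity is at most $b$, while $|\mathcal Y|\ge e^{(A-10)\Gamma}\ge2N^{B+1}b$. In both cases $\mathcal Y$ is regular.

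For (iv), consider the most recent ordinary step. It exists because flatness makes the first step ordinary. Just before it, every unimposed clause had falsifying fraction at most $\tau$. Since then there have been one ordinary step, fewer than $L$ promotions, and at most one removal of $\mathcal D$. Together they retain a fraction at least $(1-2\tau)^{L+1}\ge1/2$ of the set, because $N\tau\to0$. Thus no falsifying fraction exceeds $2\tau$.

At $i=m$, statement (ii) gives a nonempty subset of $S_m$.
\end{proof}

\subsection{Matching laws for the extremes}
\begin{theorem}[Few exceptional roots]\label{thm:upper}
There is a constant $A_0=A_0(\varepsilon,\theta)$ with the following property. Fix $t,\xi>0$ and $\iota\in\{0,1\}$, and let $h=\lceil rN+t\Delta/\Lambda+A_0\ln N\rceil$. With high probability,
\[
 Z_\iota(h)\le2^{N(1-I_\iota(t)+\xi)}.
\]
\end{theorem}
\begin{proof}
Take $A_0=(A+3)/(\Lambda\ln2)$, and choose $0<u<t$ with $I_\iota(u)>I_\iota(t)-\xi/2$. Fix $z$, and condition on the positions and contents of its heavy clauses. The other $m$ clauses are independent light clauses. Let $\mathcal B_z$ be a largest flat set satisfying all heavy clauses, with ties broken by a fixed rule, or the empty set if there is none. Both $m$ and $\mathcal B_z$ are determined by the conditioning.

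By Hoeffding's inequality, $|m-M\qL|\le\sqrt{MN}$ except with probability $2e^{-2N}$. Apply Proposition~\ref{prop:light} and take a union bound over $z$. With high probability, every root satisfies this bound on $m$, and every root with $|\mathcal B_z|\ge e^{m\pL+A\Gamma}$ has a solution at distance exactly $h$.

On $\mathcal G\setminus\mathcal X_z$, equations~\eqref{eq:volume}, \eqref{eq:tau}, \eqref{eq:heavy} and~\eqref{eq:m} give
\[
 \ln|\mathcal B_z|-m\pL\ge(t-u-o(1))\Delta\ln2+(A+2-o(1))\ln N\ge A\Gamma .
\]
Thus, with high probability, $\mathcal X_z$ occurs for every root counted by $Z_\iota(h)$. When $\iota=1$, these roots are also solutions. The probability bounds of Proposition~\ref{prop:heavy} and Markov's inequality finish the proof.
\end{proof}

\begin{theorem}[Extreme isolation and covering radius]\label{thm:main}
Fix $\varepsilon>0$ and $1/(1+\varepsilon)<\theta<1$. There is a constant $A_1=A_1(\varepsilon,\theta)$ such that, for every fixed $\xi>0$, with high probability
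\begin{align*}
 \left|\max_{s\in\Sol(F)}R_F(s)-rN-\sqrt{2\theta(1-\theta)}\,\frac\Delta\Lambda\right|
 &\le\xi\Delta+A_1\ln N,\\
 \left|\max_{z\in\{0,1\}^N}d_F(z)-rN-\sqrt{2\theta}\,\frac\Delta\Lambda\right|
 &\le\xi\Delta+A_1\ln N.
\end{align*}
\end{theorem}
\begin{proof}
The positive root of $I_\iota(t)=1$ is $t_\iota=\sqrt{2\theta(1-\iota\theta)}$. For fixed $0<t<t_\iota$, Theorem~\ref{thm:lower} makes $Z_\iota$ positive at the radius stated there. For fixed $t>t_\iota$, Theorem~\ref{thm:upper} makes $Z_\iota$ less than one, hence zero, at its radius. Take both values of $t$ within $\xi\Lambda$ of $t_\iota$.
\end{proof}

\begin{theorem}[Entropy of excess isolation]\label{thm:spectrum}
Under the hypotheses of Theorem~\ref{thm:main}, suppose also that $\chi<2$. Fix $t>0$ and $\iota\in\{0,1\}$. If $I_\iota(t)<1$, then
\[
 \frac1N\log_2Z_\iota(rN+t\Delta/\Lambda)
 \xrightarrow{\mathbb P}1-\iota\theta-\frac{t^2}{2\theta}.
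\]
If $I_\iota(t)>1$, then $Z_\iota(rN+t\Delta/\Lambda)=0$ with high probability.
\end{theorem}
\begin{proof}
Here $\ln N=o(\Delta)$, and $Z_\iota$ is nonincreasing in the radius. Apply Theorem~\ref{thm:upper} with a parameter slightly below $t$. When $I_\iota(t)<1$, also apply Theorem~\ref{thm:lower} with a parameter slightly above $t$.
\end{proof}

\section{Discussion: extreme geometry and solution independence}\label{sec:discussion}
\subsection{Typical and extreme isolation}
The upper bound also applies to typical solutions. It extends the first-order nearest-neighbor law to the whole isolation regime, as asked in the conclusion of~\cite{Z26}.

\begin{corollary}[Typical distance]\label{cor:typical}
Fix $1/(1+\varepsilon)<\theta<1$ and $\xi>0$. The fraction of solutions satisfying
\[
 (r-\xi)N<R_F(s)\le rN+\xi\Delta+(A_0+1)\ln N
\]
tends to one in probability.
\end{corollary}
\begin{proof}
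Theorem~III.3 of~\cite{Z26} states that $R_F(s)>\delta'N$ for a fraction $1-o_{\mathbb P}(1)$ of solutions, for each fixed $0<\delta'<r$. Proposition~II.2 there gives $|\Sol(F)|=(1+o_{\mathbb P}(1))2^{(1-\theta)N}$. By Theorem~\ref{thm:upper} with $t=\xi\Lambda$, the upper bound fails for an exponentially small fraction.
\end{proof}

When $\chi<2$, the most isolated solution therefore exceeds the typical distance by at least a constant multiple of $\Delta$. For example, $\varepsilon=1$ and $\theta=0.8$ give $r\approx0.243$ and $1-\chi/2\approx0.34$. These parameters lie inside the range where~\cite{Z26} proves concentration of shell counts around a typical solution.

\subsection{Comparison with independent points}
Retain each point of the cube independently with probability $2^{-\theta N}$. A shell of radius $h$ is empty with probability at most $\exp\{-\binom Nh2^{-\theta N}\}$. This is below $4^{-N}$ for a suitable $h=rN+O(\ln N)$. Conversely, by~\eqref{eq:volume}, a given point has no other retained point within distance $rN-\ln N$ with probability $1-o(1)$. Both extreme distances are thus $rN+O(\ln N)$ for independent points.

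Random $K$-SAT has this behavior exactly when $\chi\ge2$. Since $\chi<(1+\varepsilon)\theta$ by~\eqref{eq:order}, it fails at every isolation density $\theta\le2/(1+\varepsilon)$. This is a nonempty interval for every $\varepsilon$, and it is the entire isolation regime for $\varepsilon\le1$. A Poisson solution count at the threshold thus does not imply independent-point geometry at the extremes.

The difference has a direct meaning for covering codes~\cite{CHLL97}. The covering density of a code is the average number of codewords within the covering radius of a point. Theorem~\ref{thm:main}, equation~\eqref{eq:volume}, and the solution count quoted above show that $\Sol(F)$ has covering density
\[
 2^{(\sqrt{2\theta}+o(1))\Delta+O(\ln N)}
\]
with high probability. It is at most polynomial in $N$ for $\chi\ge2$ and stretched exponential for $\chi<2$.

\section{Conclusion}\label{sec:conclusion}
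Throughout the isolation regime, no solution is isolated beyond $(H_2^{-1}(\theta)+o(1))N$, and every assignment has a solution within that distance. Up to $O(\ln N)$, the largest excess over $H_2^{-1}(\theta)N$ is asymptotic to an explicit multiple of $N\kappa^{K/2}$. When this scale grows polynomially, the exceptional solutions have a parabolic entropy.

The case $\theta\le1/(1+\varepsilon)$ remains open. The proof of the lower bound on the covering radius works at every fixed $0<\theta<1$. The upper bound uses $\theta>1/(1+\varepsilon)$ twice, to control close pairs and to ensure $N\tau\to0$. We have also not determined the logarithmic term when $\chi\ge2$, or the fluctuations of the extremes.

\section*{Data availability}
No data were generated for this article.

\appendix
\section{The local lemma on a shell}\label{app:lll}
We prove Lemma~\ref{lem:lll}. Let $\sigma$ be a uniform permutation of $[N]$. A \emph{canonical event} prescribes the values of $\sigma$ on a set of arguments. Call two canonical events \emph{adjacent} if they share an argument or a prescribed value. We use the following consequence of Theorem~1 of Lu and Sz\'ekely~\cite{LS07}. If a canonical event $E$ is adjacent to no member of a family $\mathcal I$ of canonical events, then
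\begin{equation}\label{eq:LS}
 \Pp(E\mid\text{no event of }\mathcal I\text{ occurs})\le\Pp(E),
\end{equation}
provided the conditioning event has positive probability. The rest is the usual local-lemma induction, applied also to events outside the family as in~\cite{HSS11}.

The set $\{i:\sigma(i)\le h\}$ is a uniform shell point. Falsification of a clause of width $k$ is a disjoint union of canonical events with $k$ arguments. Let $\mathcal C$ collect these events for all clauses in the list. The events of $\mathcal C$ using a given argument have total probability at most $K^{-2}$. By symmetry and $h\le N/2$, those using a given value have total probability at most
\[
 \frac1h\sum_C\operatorname{width}(C)\,\pi(C)\le\frac{N}{hK^2}=O(K^{-2}).
\]
Hence there is $\omega=O(1/K)$ such that any canonical event $E$ with at most $K$ arguments has neighbors in $\mathcal C$ of total probability at most $\omega$.

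For $\mathcal I\subseteq\mathcal C$, let $\mathcal N(\mathcal I)$ be the event that none of its members occurs. We show by induction on $|\mathcal I|$ that $\mathcal N(\mathcal I)$ has positive probability and that, for every such $E$,
\[
 \Pp(E\mid\mathcal N(\mathcal I))\le\frac{\Pp(E)}{1-2\omega}\le2\Pp(E).
\]
Positivity follows from the induction hypothesis, since each member of $\mathcal C$ has probability at most $K^{-2}$. Split $\mathcal I$ into the neighbors $\mathcal I_1$ of $E$ and the remainder $\mathcal I_2$. If $\mathcal I_1$ is empty, use~\eqref{eq:LS}. Otherwise the induction hypothesis applies to $\mathcal I_2$, and
\[
 \Pp(E\mid\mathcal N(\mathcal I))
 \le\frac{\Pp(E\mid\mathcal N(\mathcal I_2))}
 {1-\sum_{E'\in\mathcal I_1}\Pp(E'\mid\mathcal N(\mathcal I_2))}
 \le\frac{\Pp(E)}{1-2\omega}.
\]
Take $\mathcal I=\mathcal C$ and sum over the canonical events that falsify a given clause. Since $(1-2\omega)^{-1}\le1+K^{-1/2}$ for large $N$, the lemma follows.

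\end{document}
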